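# RETHINKING CONTINUOUS MAPPING SPACES: SHARP ERROR FLOORS FOR ZEROTH-ORDER FINE-TUNING WITH REAL SCALES AND ZERO-POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) methods adapt a quantized model using forward passes alone. Recent methods perturb real-valued scales and zero-points, on the premise that a finely grouped continuous mapping space escapes the limits of discrete weights. We determine how far this premise holds for convex losses of $m$ weights, over all algorithms that make $e^{o(m)}$ forward passes. For smooth losses, a $b$-bit model can represent a solution with error $O(4^{-b})$. We prove that with fixed groups of $g\ge4$ weights, the best error that can be *found* has order exactly $2^{-b(2g-4)/(2g-5)}$, even if codes, scales and zero-points are all trained. Large groups therefore lose about half of the bits. In contrast, two groups separated by a movable boundary attain the optimal order $4^{-b}$. For Lipschitz losses, the loss of half the bits is universal. Every mapping space with $B$ bits and $k\le m/2$ real parameters that enter affinely has error $\Omega(\sqrt\Delta)$, where $\Delta=2^{-B/(m-k)}$ is the order attainable with subgradients. This bound is tight. The proofs use Diophantine approximation and optimal transport.

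## 1 INTRODUCTION

Quantization reduces the memory needed to store a large language model. ZO optimization removes the memory needed for backpropagation (Malladi et al., 2023). Together they suggest fine-tuning with nothing but forward passes of quantized models.

Existing methods differ in what they perturb. QuZO (Zhou et al., 2025) and ZOQO (Bar & Giryes, 2025) perturb integer codes, while QZO (Shang et al., 2025) perturbs real scales. CoZO (Anonymous, 2027), the starting point of this work, argues that the first choice is unstable and the second is too restrictive. It trains group-wise scales and zero-points, and it splits or merges the groups during training.

However, the theoretical evidence for this design compares upper bounds on the variances of two estimators, and the convergence guarantee concerns stationarity within the grouped parameters. Neither shows how close any method can come to the best model. We therefore ask:

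*How accurately can any algorithm minimize a loss that it may evaluate only on a continuous mapping space, and which spaces let it use all of their precision?*

We answer this question for convex losses, with matching upper and lower bounds (Table 1). Our contributions are as follows:

- **The exact value of finer groups.** For smooth losses and fixed groups of size $g\ge4$, the error floor is $\Theta_g(2^{-b(2g-4)/(2g-5)})$ (Theorem 4.3). Real scales and zero-points do not remove the discrete barrier, even with one pair for every four weights.
- **One movable boundary removes the barrier.** Two groups whose boundary can move attain the optimal floor $\Theta(4^{-b})$ without a full-precision copy of the weights (Theorem 4.5).
- **A limit for every design.** For Lipschitz losses, ZO optimization loses half of the bits in every mapping space (Theorem 4.6). This includes arbitrary codebooks, real-valued outliers and adaptive grouping.

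**Table 1:** Optimal order of the error with $b$-bit codes and real scales and zero-points.

| Loss | Grouping | With gradients | With forward passes |
|---|---|---|---|
| Smooth | fixed, size $4$ | $O(4^{-b})$ | $\Theta(2^{-4b/3})$ |
| Smooth | fixed, size $g\ge4$ | $O(4^{-b})$ | $\Theta_g(2^{-b(2g-4)/(2g-5)})$ |
| Smooth | movable, $2$ to $m/(4b)$ groups | $\Theta(4^{-b})$ | $\Theta(4^{-b})$ |
| Lipschitz | movable, up to $m/(4b)$ groups | $\Theta(2^{-b})$ | $\Theta(2^{-b/2})$ |

## 2 PRELIMINARY

### 2.1 Model Quantization

Let $N=2^b$, and let $\mathcal G$ partition the $m$ weights into groups of consecutive indices. The representable models are
$$X_b(\mathcal G)=\{\boldsymbol S\odot W_q+\boldsymbol Z:\ W_q\in\{0,\dots,N-1\}^m,\ \boldsymbol S,\boldsymbol Z\in\mathbb R^m\text{ constant on each group}\}.$$
A single group of size $g$ thus ranges over
$$M_g=\{sq+z\mathbf 1:\ q\in\{0,\dots,N-1\}^g,\ s,z\in\mathbb R\}.$$
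For movable boundaries, we write $X_b(d)$ for the union of $X_b(\mathcal G)$ over all partitions into at most $d$ groups.

### 2.2 Zeroth-Order Optimization

**Definition 2.1 (Minimax error).** A ZO algorithm on $X\subseteq\mathbb R^m$ adaptively queries $T$ points of $X$, observes the exact loss at each, and outputs $\hat x\in X$. It may use unlimited randomness, memory and computation. For a class $\mathcal F$ of losses, define
$$\mathcal E_T(X,\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \frac{\mathbb E f(\hat x)-\min_{\mathbb R^m} f}{m}.$$

CoZO freezes $W_q$ and halves or re-merges its groups along a fixed hierarchy. All of its queries therefore lie in $X_b(\mathcal G)$, where $\mathcal G$ is its finest admissible grouping.

## 3 METHODOLOGY

### 3.1 Rethinking What a Mapping Space Reveals

**Mapping Space.** We first abstract away the details of the format.

**Definition 3.1.** A *$(B,k)$-mapping space* is a nonempty subset of a union of at most $2^B$ affine subspaces of $\mathbb R^m$ of dimension $k$. Its *resolution* is $\Delta=2^{-B/(m-k)}$.

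The $B$ bits can specify codes, group boundaries or outlier positions. The $k$ real parameters can be scales, zero-points, codebook entries or outlier values. For example, $X_b(d)$ is a $((b+1)m,2d)$-mapping space.

Throughout, we assume $k\le m/2$ and put $n=m-k$. The vector $v$ is uniform on the cube $P=[-\frac12,\frac12]^m$, and $c,C$ denote positive absolute constants.

**Expressiveness Limitation.** A volume argument, as in Saab et al. (2026), limits what a mapping space can represent.

**Lemma 3.2.** *For every $r>0$ there is $w\in P$ such that at most $e^{5m}(r/\Delta)^n$ of the subspaces come within distance $r\sqrt m$ of $w$. In particular, some $w\in P$ is at distance at least $c\Delta\sqrt m$ from the mapping space.*

**Information Limitation.** Forward passes reveal the slope of the loss along a subspace. The slope *across* it must be inferred from neighboring subspaces. After scale and zero-point are factored out, the subspaces of $M_g$ are rational points of dimension $g-2$ with denominator below $N$. What matters is whether nearby rational points span all directions. Put
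$$\varepsilon_g=2^{-b(2g-4)/(2g-5)},\qquad g\ge4.$$
The first lemma below shows that they fail to do so near a group with one outlier. The second shows that the scales in the first are sharp.

**Lemma 3.3 (Local flatness).** *Let $w^\circ=(\frac12,0,\dots,0)\in\mathbb R^g$, $r=\sqrt{\varepsilon_g}/32$ and $\rho=\varepsilon_g/(200g^2)$. If $\|\zeta-w^\circ\|_\infty\le2r$, then $\{y\in M_g:\|y-\zeta\|_\infty\le\rho\}$ lies in a linear hyperplane.*

**Lemma 3.4 (Nearby stencils).** *Let $N$ be sufficiently large in terms of $g$. For every $x\in[-1,1]^g$ there are $y\in M_g$, $h>0$ and an invertible $g\times g$ matrix $U$ such that $y+hUe_j\in M_g$ for all $j$, and*
$$\|y-x\|\le C_g\sqrt{\varepsilon_g},\qquad h\le C_g\varepsilon_g,\qquad \|U\|,\|U^{-1}\|\le C_g.$$

A nonsmooth loss can also hide a slope inside a kink. For a compact convex set $D$, define its mean width by $\operatorname{wd}(D)=\mathbb E\max_{p\in D}\langle p,v\rangle$. Large kinks can be placed along any collection of subspaces, however they intersect.

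**Lemma 3.5 (Simultaneous kinks).** *Let $Y$ be a union of $K\ge1$ affine subspaces of dimension $k\le m/2$. There is a convex $\sqrt m$-Lipschitz function $\varphi$ with $\operatorname{wd}(\partial\varphi(x))\ge cmK^{-1/n}$ for every $x\in Y$.*

### 3.2 Movable-Boundary Zeroth-Order Fine-Tuning

**Method Overview.** Lemma 3.3 relies on the groups being fixed. Suppose instead that we split the weights after position $i$ and raise the zero-point of the left group by $h$. Moving the boundary by one position then changes exactly one weight by $h$. Two forward passes thus measure a partial derivative at any resolution.

Algorithm 1 combines this probe with randomized coordinate descent and unbiased rounding. It stores only the codes and a constant number of scalars.

> **Algorithm 1** Movable-Boundary ZO Fine-Tuning
>
> **Input:** a point $x$ on the $N$-level uniform grid in $[-1,1]^m$, with spacing $\delta=2/(N-1)$
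>
> **Initialization:** $h\leftarrow\delta^2/(8\sqrt m)$, $J\leftarrow\lceil8m/\delta^2\rceil$, and $\tau$ uniform in $\{0,\dots,J-1\}$
>
> **Repeat** $\tau$ times:
> 1. Draw $i$ uniformly from $\{1,\dots,m\}$.
> 2. Set $\hat p\leftarrow[f(x+h\mathbf 1_{\le i})-f(x+h\mathbf 1_{<i})]/h$.
> 3. Set $u\leftarrow\operatorname{clamp}(x_i-\hat p,-1,1)$.
> 4. Set $x_i$ to one of the two grid levels enclosing $u$, at random with mean $u$.
>
> **Return** $x$.

## 4 CONVERGENCE

### 4.1 Assumptions

**Assumption 4.1 (Smooth losses).** The class $\mathcal F_{\rm sm}$ consists of the convex functions on $\mathbb R^m$ with $1$-Lipschitz gradient and a global minimizer in $[-1,1]^m$.

**Assumption 4.2 (Lipschitz losses).** The class $\mathcal F_{\rm lip}$ consists of the convex $\sqrt m$-Lipschitz functions on $\mathbb R^m$ with a global minimizer in $[-1,1]^m$.

Both classes are normalized so that the origin has error at most $1$. Other constants follow by rescaling.

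### 4.2 Convergence Results

We treat fixed groups, then movable boundaries, then arbitrary mapping spaces. All proofs are in Appendix B.

**Theorem 4.3 (Fixed groups).** *Let $g\ge4$ and $\varepsilon_g=2^{-b(2g-4)/(2g-5)}$.*

*(i) If every group of $\mathcal G$ has at least $g$ weights, then*
$$\mathcal E_T(X_b(\mathcal G),\mathcal F_{\rm sm})\ge cg^{-5}\varepsilon_g\qquad\text{whenever }\ T+1\le\tfrac14\exp(cg^{-5}\varepsilon_g m).$$

*(ii) If every group has exactly $g$ weights, then*
$$\mathcal E_T(X_b(\mathcal G),\mathcal F_{\rm sm})\le C_g\varepsilon_g\qquad\text{whenever }\ T\ge C_gm\varepsilon_g^{-2}.$$

**Remark 4.4.** If all groups have at least $\max\{b,4\}$ weights, as in per-channel quantization, part (i) gives a floor of $cb^{-5}2^{-b}$. Perturbing codes alone already gives $O(2^{-b})$ by Lemma B.2. In the worst case, real scales and zero-points on such groups are worth only $O(\log b)$ additional bits per weight.

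**Theorem 4.5 (Movable boundaries).** *Algorithm 1 makes $O(m4^b)$ queries, all in $X_b(2)$, and has error at most $4/(2^b-1)^2$ on $\mathcal F_{\rm sm}$. Conversely, if $d\le m/(4b)$, then $\mathcal E_T(X_b(d),\mathcal F_{\rm sm})\ge c4^{-b}$ for every $T$.*

For large $b$, two movable groups are therefore more accurate than $m/4$ fixed ones.

**Theorem 4.6 (Every mapping space).** *Let $B\ge0$, $k\le m/2$ and $\Delta=2^{-B/(m-k)}$.*

*(i) For every $(B,k)$-mapping space $X$ and every $0<\varepsilon\le c\sqrt\Delta$,*
$$\mathcal E_T(X,\mathcal F_{\rm lip})\ge\varepsilon\qquad\text{whenever }\ T+1\le\tfrac12\exp(cm\Delta^2/\varepsilon^2).$$

*(ii) Some $(B,k)$-mapping space $X$ has $\mathcal E_T(X,\mathcal F_{\rm lip})\le C\sqrt\Delta$ for $T\ge Cm^2/\Delta$. On the same space, $O(\Delta^{-2})$ subgradient queries give error $O(\Delta)$.*

**Corollary 4.7.** *If $1\le d\le m/(4b)$, then $\mathcal E_T(X_b(d),\mathcal F_{\rm lip})=\Theta(2^{-b/2})$ for $Cm^22^b\le T\le\frac12\exp(cm2^{-b})-1$.*

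Taking $k=0$ in Theorem 4.6 covers every format stored in $B$ bits, whatever its decoder. Error below $\varepsilon$ with at most $\frac12e^{cm\varepsilon^2}-1$ forward passes requires
$$B\ge 2m\log_2(1/\varepsilon)-O(m),$$
although $m\log_2(1/\varepsilon)+O(m)$ bits suffice to store a solution.

**Remark 4.8 (Scope).** These are worst-case bounds in high dimension. The constants are not optimized and give no numerical prediction for a particular 4-bit model. The smooth hard instances have rapidly varying Hessians, so stronger smoothness assumptions can lower their floor. Methods that add full-precision noise to every weight have $k=m$ and are not covered. The algorithms behind Theorems 4.3(ii) and 4.6(ii) keep a full-precision iterate and serve to prove tightness.

## 5 RELATED WORK

**LLM Quantization and Fine-Tuning.** Saab et al. (2026) prove lower bounds on the approximation error of group scaling and low-rank corrections. Their exponents have the same form as our resolution $\Delta$. Their bounds concern what a format can represent, while ours show that what forward passes can find is polynomially worse. Quantization floors for first-order training are studied by Li et al. (2017), Nikdan et al. (2026) and Xu et al. (2026).

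**Zeroth-Order Optimization.** CoZO (Anonymous, 2027) and Shu & Zhu (2026) give stationarity bounds for particular quantized estimators. Larson et al. (2021) minimize convex functions that can be evaluated only at integer points. The exact-value lower bounds of Kerger (2026) and Zhang et al. (2026) allow unquantized queries and are polynomial in the dimension.

The closest lower-bound technique is that of Singer & Vondrák (2015) and Risteski & Li (2016). They hide a direction by concentration of measure, using erroneous function values. We borrow this idea, but our values are exact and the hiding comes from the geometry of the query set.

We also use smooth convex interpolation (Taylor et al., 2017; Azagra et al., 2018), inexact gradients (Devolder et al., 2014), and the coordinate-descent potential of Nesterov (2012). Lemma 3.3 is a local variant of the Davenport–Schmidt simplex lemma (see Kristensen et al., 2006), proved by Dirichlet's pigeonhole argument.

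## 6 CONCLUSION

We determined the accuracy that ZO optimization can reach in continuous mapping spaces. For smooth convex losses, fixed groups of size $g\ge4$ attain the exponent $1+1/(2g-5)$, while one movable boundary attains the full exponent $2$. For Lipschitz losses, every mapping space loses half of its bits. Two questions remain open: the sharp dependence of the constants on $g$, and the extension of Theorem 4.6 to real parameters that enter nonlinearly, such as low-rank factors of unlimited precision.

## A DEFINITION OF NOTATION

| Notation | Description |
|---|---|
| $m,\ b,\ N$ | Number of weights, bit width, and $2^b$ |
| $g,\ d$ | Group size and number of groups |
| $B,\ k,\ n,\ \Delta$ | Bits, real parameters, $m-k$, and $2^{-B/n}$ |
| $\nu$ | $g-2$, so that $\varepsilon_g=N^{-2\nu/(2\nu-1)}$ |
| $\Vert\cdot\Vert$ | Euclidean norm, or operator norm of a matrix |
| $x^*,\ f^*$ | A minimizer in $[-1,1]^m$ and its loss |
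| $C_g$ | A constant depending only on $g$ |

## B PROOFS

### B.1 Standard Tools

We use five classical facts.

**(F1) Volumes.** Since $\int e^{-\pi\|x\|^2}dx=1$, a ball of radius $t$ in any dimension has volume at most $e^{\pi t^2}$. By rescaling, the unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Every section or projection of $P$ lies in a ball of radius $\sqrt m/2$, so it has volume at most $e^m$. Hence every orthogonal projection of $v$ has density at most $e^m$.

**(F2) Concentration.** If $\Psi$ is $L$-Lipschitz, then $\Pr[\Psi(v)>\mathbb E\Psi(v)+t]\le e^{-\pi t^2/L^2}$. This is Gaussian concentration, because $v$ is a $(2\pi)^{-1/2}$-Lipschitz image of a standard Gaussian.

**(F3) Blaschke–Santaló inequality.** An origin-symmetric convex body $D\subset\mathbb R^n$ and its polar satisfy $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\le(2\pi e/n)^n$.

**(F4) Semi-discrete transport** (Aurenhammer et al., 1998). Given finitely many distinct points $x_i$ and positive weights $\mu_i$ summing to one, there are reals $a_i$ such that each cell
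$$Q_i=\{p\in P:\langle p,x_i\rangle-a_i\ge\langle p,x_j\rangle-a_j\text{ for all }j\}$$
has volume $\mu_i$.

**(F5) Khinchine's flatness theorem** (see Kannan & Lovász, 1988). In each dimension there is a constant $\omega$ with the following property. If a convex body contains no integer point, then some nonzero integer linear form varies by at most $\omega$ on it.

**Lemma B.1 (Indistinguishability).** *Let $f_0$ be a fixed function on $X$, and let $f_v\in\mathcal F$ be random. Suppose that $f_0\ge\min f_v+\gamma$ on $X$ for all $v$, and that $\Pr[f_v(x)\ne f_0(x)]\le\theta$ for each $x\in X$. Then $\mathcal E_T(X,\mathcal F)\ge\gamma/(2m)$ whenever $(T+1)\theta\le\frac12$.*

*Proof.* Fix the algorithm's randomness and answer its queries with $f_0$. The queries and the output are $T+1$ points of $X$ that do not depend on $v$. With probability at least $\frac12$, $f_v$ agrees with $f_0$ at all of them. The run on $f_v$ is then identical and has excess loss at least $\gamma$. Excess loss is never negative, so averaging proves the claim. ∎

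**Lemma B.2 (Descent).** *Suppose that at each $x\in[-1,1]^m$ we can draw a vector $\hat p$ with $\|\hat p\|\le\Gamma$ and*
$$\langle\mathbb E\hat p,x-x^*\rangle\ge f(x)-f^*-m\varepsilon.\tag{1}$$
*Then $J$ draws yield $\bar x\in[-1,1]^m$ with $\mathbb Ef(\bar x)-f^*\le m\varepsilon+\Gamma\sqrt{m/J}$.*

*For $f\in\mathcal F_{\rm sm}$, condition (1) holds with $3\varepsilon$ in place of $\varepsilon$ if some $y$ satisfies $\|y-x\|^2\le m\varepsilon$ and $\|\hat p-\nabla f(y)\|\le\varepsilon\sqrt m$.*

*Proof.* Run projected gradient descent on the cube from the origin, with step $\eta=\sqrt{m/J}/\Gamma$. Then
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\langle\hat p_t,x_t-x^*\rangle+\eta^2\Gamma^2.$$
Take expectations, sum, and apply (1) and convexity to the average iterate $\bar x$.

For the second claim, smoothness and convexity give
$$\langle\nabla f(y),x-x^*\rangle\ge\big[f(x)-f(y)-\tfrac12\|x-y\|^2\big]+\big[f(y)-f^*\big].$$
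Replacing $\nabla f(y)$ by $\hat p$ costs at most $2m\varepsilon$. ∎

### B.2 Proof of Theorem 4.3(i)

**Proof of Lemma 3.3.** Write $\bar y=(y_2-y_g,\dots,y_{g-1}-y_g)\in\mathbb R^\nu$, so that $\|\bar\zeta\|_\infty\le4r$. Let $H=\lceil\nu N^{1/(2\nu-1)}\rceil$.

The $(H+1)^\nu$ numbers $\langle a,\bar\zeta\rangle$, for $a\in\{0,\dots,H\}^\nu$, lie in an interval of length $4\nu Hr$. Subtracting the two closest gives a nonzero $a\in\mathbb Z^\nu$ with $\|a\|_\infty\le H$ and
$$|\langle a,\bar\zeta\rangle|\le4\nu rH^{1-\nu}\le\frac1{8N}.$$
Here we used $\nu\ge2$ and $r=N^{-\nu/(2\nu-1)}/32$.

Let $y=sq+z\mathbf 1\in M_g$ satisfy $\|y-\zeta\|_\infty\le\rho$. Then
$$|\langle a,\bar y\rangle|\le\frac1{8N}+2\nu H\rho\le\frac1{8N}+\frac1{50N}<\frac1{4N}.$$
On the other hand, $s(q_1-q_g)=y_1-y_g\ge\frac12-6r>\frac14$, so $|s|>1/(4N)$. Since $\langle a,\bar y\rangle$ is an integer multiple of $s$, it is zero. ∎

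We now prove the theorem, keeping $w^\circ$, $r$ and $\rho$ from the lemma.

**Step 1: a vector field that vanishes on $M_g$.** Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $\zeta\in\rho\mathbb Z^g$, put $\chi_\zeta(y)=\prod_i\chi((y_i-\zeta_i)/\rho)$.

Keep those $\zeta$ with $\|\zeta-w^\circ\|_\infty\le2r$ whose cube $\zeta+[-\rho,\rho]^g$ meets $M_g$. Let $e_\zeta$ be a unit normal of the hyperplane from Lemma 3.3. Then $|\langle e_\zeta,y\rangle|\le2\sqrt g\rho$ throughout that cube. Summing over the kept $\zeta$, define
$$V(y)=\sum_\zeta\chi_\zeta(y)\langle e_\zeta,y\rangle e_\zeta.$$
For $y\in M_g$ we have
$$V(y)=0,\qquad 0\preceq DV(y)=\sum_\zeta\chi_\zeta(y)e_\zeta e_\zeta^\top\preceq I.\tag{2}$$
If also $\|y-w^\circ\|_\infty\le r$, then every $\zeta$ with $\chi_\zeta(y)>0$ is kept, so $\operatorname{tr}DV(y)=1$.

The product structure gives $\sum_\zeta|\partial_i\chi_\zeta|\le C/\rho$ and $\sum_\zeta|\partial_i\partial_j\chi_\zeta|\le C/\rho^2$. Thus, for every $v'\in[-\frac12,\frac12]^g$ and everywhere on $\mathbb R^g$,
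$$|\langle v',V\rangle|\le g\rho\le\tfrac1{192},\qquad\|\nabla^2\langle v',V\rangle\|\le Cg^2/\rho.\tag{3}$$
Choose $\beta=c\rho/g^2\le r^2$ such that $\beta$ times the last bound is at most $\frac14$.

**Step 2: the hard losses.** Cut the groups into $\ell\ge m/(2g)$ disjoint blocks of size $g$. Our losses ignore the leftover coordinates, so we work in $\mathbb R^{g\ell}$. Each block $x_j$ of a representable model lies in $M_g$.

Let $w=(w^\circ,\dots,w^\circ)$ and $\gamma=\beta\ell/192$, and let $v$ be uniform on $[-\frac12,\frac12]^{g\ell}$. Define
$$F_v(x)=\tfrac14\|x-w\|^2-\beta\sum_{j=1}^\ell\langle v_j,V(x_j)\rangle,\qquad G_v(x)=\tfrac12\|x-w-v\|^2-\gamma.$$
By (3), $\frac14I\preceq\nabla^2F_v\preceq\frac34I$ and $F_v\ge-\gamma$.

Let $f_v$ be the supremum of all affine functions lying below both $F_v$ and $G_v$. Its convex conjugate is the maximum of their conjugates, which is $1$-strongly convex. Hence $f_v$ is convex with $1$-Lipschitz gradient. Its minimum is $-\gamma$, attained at $w+v$, so $f_v\in\mathcal F_{\rm sm}$.

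By (2), on representable models $F_v$ equals $f_0(x)=\frac14\|x-w\|^2$. This function is nonnegative and does not depend on $v$.

**Step 3: each query is uninformative.** Fix a representable $x$. Put $u=x-w$ and $A=\operatorname{diag}(DV(x_1),\dots,DV(x_\ell))$, so that $p=\nabla F_v(x)=\frac12u-\beta Av$.

We have $f_v(x)=f_0(x)$ if the tangent plane of $F_v$ at $x$ lies below $G_v$. This holds exactly when
$$\Psi:=f_0(x)+\langle p,v-u\rangle+\tfrac12\|p\|^2\le-\gamma.$$
Expanding, and using $\beta\|Av\|^2\le\langle Av,v\rangle$, gives
$$\Psi\le-\tfrac18\|u\|^2+\langle u',v\rangle-\tfrac\beta2\langle Av,v\rangle,\qquad u'=\tfrac12(I+\beta A)u.$$
Since $\|u'\|\le\|u\|$, Hoeffding's lemma gives $\mathbb Ee^{\langle u',v\rangle/2}\le e^{\|u\|^2/32}$. Therefore $\langle u',v\rangle\le\|u\|^2/16+\gamma$ except with probability $e^{-\gamma/2}$. It remains to show that
$$\tfrac1{16}\|u\|^2+\tfrac\beta2\langle Av,v\rangle\ge2\gamma.\tag{4}$$

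If at least half of the blocks have $\|x_j-w^\circ\|_\infty>r$, the first term is at least $\ell r^2/32\ge2\gamma$.

Otherwise $\operatorname{tr}A\ge\ell/2$. Then $\langle Av,v\rangle$ is a sum of $\ell$ independent variables in $[0,g/4]$, and its mean is $\operatorname{tr}A/12\ge\ell/24$. By Hoeffding's inequality it is at least $\ell/48$, except with probability $e^{-\ell/(72g^2)}\le e^{-\gamma/2}$. This gives (4).

Thus $\Pr[f_v(x)\ne f_0(x)]\le2e^{-\gamma/2}$. Since $\gamma\ge cg^{-5}\varepsilon_gm$, Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 4.3(ii)

**Proof of Lemma 3.4.** The set $M_g$ is invariant under permutations. We may therefore write $x=z\mathbf 1+\lambda(1,\xi,0)$ with $0\le\lambda\le2$ and $\xi\in[0,1]^\nu$. If $\lambda=0$, replace it by $\varepsilon_g$, which moves $x$ by at most $C_g\varepsilon_g$.

Call $\eta\in[0,1]^\nu$ *admissible* if $\eta=p/q$ with $p\in\mathbb Z^\nu$ and $1\le q\le N-1$. For such $\eta$, every vector $z'\mathbf 1+\lambda'(1,\eta,0)$ lies in $M_g$.

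Let $\omega$ be the constant of (F5) in dimension $\nu+1$. In this proof, put $\sigma=\sqrt{\varepsilon_g}$ and $\rho=A\varepsilon_g$, where $A\ge\omega$ will depend only on $g$. Set
$$H=\frac{\omega}{N\rho}=\frac\omega A N^{1/(2\nu-1)}.$$
For large $N$ we have $N>\max\{4,4\omega\}$ and $(4\nu+1)\rho\le\sigma\le\frac13$. Choose a cube $Q\subseteq[\sigma,1-\sigma]^\nu$ of side $\sigma$ whose points are all within $2\sigma$ of $\xi$ in the maximum norm.

**Step 1: a nonresonant point.** Call $\eta\in Q$ *resonant* if some nonzero $a\in\mathbb Z^\nu$ with $\|a\|_1\le H$ satisfies
$$\operatorname{dist}(\langle a,\eta\rangle,\mathbb Z)\le4(\nu+1)\omega/N.$$
Suppose that $\|a\|_\infty=j$. Along a coordinate where this maximum is attained, $\langle a,\eta\rangle$ sweeps an interval of length $j\sigma$. So this $a$ makes at most a fraction $C_gN^{-1}(1+1/(j\sigma))$ of $Q$ resonant.

There are at most $C_gj^{\nu-1}$ such vectors. Since $\nu\ge2$, summing over $j\le H$ bounds the resonant fraction by
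$$C_g\Big(\frac{H^\nu}{N}+\frac{H^{\nu-1}}{N\sigma}\Big)\le\frac{2C_g\omega}{A}.$$
Choose $A$ so that this is below $1$, and fix a nonresonant $\eta\in Q$.

**Step 2: admissible points are dense near $\eta$.** Let $\|\eta'-\eta\|_\infty\le4\nu\rho$, and consider the convex body
$$\{(q,p)\in\mathbb R^{1+\nu}:\ N/2\le q\le3N/4,\ \|p-q\eta'\|_\infty\le N\rho/2\}.$$
Suppose it has no integer point. Then (F5) gives a nonzero integer vector $(a_0,a)$ with
$$\tfrac N4|a_0+\langle a,\eta'\rangle|+N\rho\|a\|_1\le\omega.$$
Since $N>4\omega$, we have $a\ne0$. Also $\|a\|_1\le H$, and
$$|a_0+\langle a,\eta\rangle|\le4\omega/N+4\nu\rho H=4(\nu+1)\omega/N.$$
This contradicts nonresonance. So the body contains an integer point $(q,p)$, and $\|p/q-\eta'\|_\infty\le\rho$. The point $p/q$ lies in $[0,1]^\nu$ and is admissible.

**Step 3: the stencil.** Apply Step 2 to $\eta$ and to each $\eta+4\nu\rho e_j$, obtaining admissible points $\eta_0,\eta_1,\dots,\eta_\nu$. Put $y=z\mathbf 1+\lambda(1,\eta_0,0)$ and $h=\lambda\rho$. Let $U$ have the columns
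$$\mathbf 1,\qquad(1,\eta_0,0),\qquad\big(0,(\eta_j-\eta_0)/\rho,0\big)\quad(1\le j\le\nu).$$
Then $y$ and all $y+hUe_j$ lie in $M_g$.

The matrix with columns $(\eta_j-\eta_0)/\rho$ differs from $4\nu I$ by at most $2$ in each entry. Its singular values therefore lie in $[2\nu,6\nu]$. After reordering rows, $U$ is block triangular with bounded entries, and its diagonal blocks are $1$, $1$ and this matrix. Hence $\|U\|,\|U^{-1}\|\le C_g$. ∎

**Proof of the theorem.** If $N$ is bounded in terms of $g$, output the origin. Otherwise, given $x\in[-1,1]^m$, apply Lemma 3.4 in every group. This gives a representable $y$ with $\|y-x\|^2\le C_gm\varepsilon_g$.

Query $y$ and the $m$ stencil points, each of which changes one group. By smoothness, each difference quotient equals the derivative of $f$ at $y$ along the corresponding column $Ue_j$, up to $C_g\varepsilon_g$. Inverting $U^\top$ in each group gives $\hat p$ with
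$$\|\hat p-\nabla f(y)\|\le C_g\varepsilon_g\sqrt m,\qquad\|\hat p\|\le C_g\sqrt m.$$
The second bound uses $\|\nabla f(y)\|\le\|y-x^*\|$.

Lemma B.2 with $J=\lceil\varepsilon_g^{-2}\rceil$ gives error $C_g\varepsilon_g$. Finally, round $\bar x$ without bias to the $N$-level grid in $[-1,1]^m$, which is representable. This adds at most $CN^{-2}\le C\varepsilon_g$ to the expected error. ∎

### B.4 Proof of Theorem 4.5

**Proof of Lemma 3.2.** Draw $w$ uniformly from $P$. It is within $r\sqrt m$ of a given subspace only if its projection onto the normal space falls in a fixed $n$-dimensional ball of radius $r\sqrt m$. By (F1), this has probability at most $e^m r^ne^{\pi m}\le e^{5m}r^n$.

Sum over at most $\Delta^{-n}$ subspaces, and choose $w$ for which the count is at most its mean. For $r=e^{-11}\Delta$ the bound is below $1$. ∎

**Upper bound.** Each query of Algorithm 1 has scale $\delta$, with zero-point $-1+h$ on the left of the boundary and $-1$ on the right. It therefore lies in $X_b(2)$. By the mean value theorem, $|\hat p-\partial_if(x)|\le h\sqrt m$.

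The point $u$ minimizes $t\mapsto\hat p(t-x_i)+\frac12(t-x_i)^2$ on $[-1,1]$. Strong convexity of this function gives
$$\tfrac12(u-x_i)^2+\tfrac12(u-x_i^*)^2-\tfrac12(x_i-x_i^*)^2\le\hat p\,(x_i^*-u).$$
Let $\Phi(x)=f(x)-f^*+\frac12\|x-x^*\|^2$. Rounding has variance at most $\delta^2/4$. By smoothness, the expected change of $\Phi$ given $x$ and $i$ is at most
$$\partial_if(x)(u-x_i)+\hat p\,(x_i^*-u)+\tfrac{\delta^2}4\ \le\ \partial_if(x)(x_i^*-x_i)+2h\sqrt m+\tfrac{\delta^2}4.$$
Averaging over $i$ and using convexity bounds this by $-(f(x)-f^*)/m+\delta^2/2$. Since $0\le\Phi\le4m$ on the cube, summing over $J$ steps bounds the error of the output by $4m/J+\delta^2/2\le\delta^2$.

**Lower bound.** For $d\le m/(4b)$, the resolution of $X_b(d)$ satisfies
$$\Delta=2^{-(b+1)m/(m-2d)}\ge2^{-(b+1)(1+1/b)}\ge2^{-b-3}.\tag{5}$$
Take the distant point $w$ from Lemma 3.2 and the loss $\frac12\|x-w\|^2$. ∎

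### B.5 Proof of Lemma 3.5

**Step 1: volume forces width.** Let $Q$ be a compact convex set in a translate of an $n$-dimensional subspace $E$, with $\operatorname{vol}_n(Q)\ge\alpha>0$. We claim that
$$\operatorname{wd}(Q)\ge cm\alpha^{1/n}.\tag{6}$$
The body $D=Q-Q\subset E$ is symmetric and has volume at least $\alpha$. Since $v$ is symmetric, $\operatorname{wd}(D)=2\operatorname{wd}(Q)$.

The event $\max_{p\in D}\langle p,v\rangle\le t$ says that the projection of $v$ onto $E$ lies in $tD^\circ$. By (F1) and (F3), its probability is at most $e^m(2\pi et/n)^n/\alpha$. This is at most $\frac12$ for $t=cm\alpha^{1/n}$, because $n\ge m/2$. The maximum is nonnegative, so (6) follows.

**Step 2: large kinks on average.** Take finitely many distinct points $x_i\in Y$, with positive weights $\mu_i$ summing to one. Let $a_i$ and $Q_i$ be given by (F4). Define
$$\varphi(x)=\max_{p\in P}\Big[\langle p,x\rangle-\max_i\big(\langle p,x_i\rangle-a_i\big)\Big].$$
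This function is convex and $\sqrt m$-Lipschitz. At $x=x_i$, the bracket is at most $a_i$, with equality on $Q_i$. Hence $Q_i\subseteq\partial\varphi(x_i)$.

Assign each $x_i$ to a subspace $j(i)$ containing it. Let $E_j$ be the normal space of subspace $j$, and put $D_j=\bigcup_{j(i)=j}Q_i$. Let $\alpha=e^{-m}/(2K)$. Call $p\in D_j$ *thin* if
$$\operatorname{vol}_n\big(D_j\cap(p+E_j)\big)\le\alpha.$$
By Fubini's theorem and (F1), the thin points of $D_j$ have volume at most $\alpha e^m$. All thin points together thus have volume at most $\frac12$.

For almost every $p$, the numbers $\langle p,x_i\rangle-a_i$ are distinct. Let such a $p$ lie in $Q_i$, and put $j=j(i)$. We claim that
$$D_j\cap(p+E_j)\subseteq Q_i.$$
Indeed, let $p'\in p+E_j$ lie in $Q_{i'}$ with $j(i')=j$. Then $p'-p$ is orthogonal to $x_{i'}-x_i$. Index $i'$ scores at least as high as $i$ at $p'$, and therefore also at $p$. This forces $i'=i$.

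Consequently, the cells that contain an $n$-dimensional section of volume above $\alpha$ have total weight at least $\frac12$. Mean width is nonnegative and monotone under inclusion, so (6) gives
$$\sum_i\mu_i\operatorname{wd}(\partial\varphi(x_i))\ge t_0:=cmK^{-1/n}.\tag{7}$$

**Step 3: large kinks everywhere.** Let $\mathcal C$ be the set of convex $\sqrt m$-Lipschitz functions that vanish at the origin. It is convex, and it is compact under locally uniform convergence. For each $x$, the quantity
$$\operatorname{wd}(\partial\varphi(x))=\mathbb E\,\varphi'(x;v)=\inf_{s>0}\frac{\mathbb E\varphi(x+sv)-\varphi(x)}s$$
is affine and upper semicontinuous in $\varphi\in\mathcal C$.

Fix finitely many points $x_i\in Y$. The vectors $(\operatorname{wd}(\partial\varphi(x_i)))_i$, for $\varphi\in\mathcal C$, form a convex set. Suppose none has all coordinates above $t_0/2$. Separation from that open orthant gives a probability vector $\mu$ whose weighted average is at most $t_0/2$ for every $\varphi$. This contradicts (7), applied to the support of $\mu$.

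The closed sets $\{\varphi\in\mathcal C:\operatorname{wd}(\partial\varphi(x))\ge t_0/2\}$, for $x\in Y$, therefore have the finite intersection property. Compactness gives a function in all of them. ∎

### B.6 Proof of Theorem 4.6(i)

Put $r=8\varepsilon$, and take $w$ from Lemma 3.2. Apply Lemma 3.5 to the subspaces within distance $r\sqrt m$ of $w$. If there are none, take $\varphi=0$. Normalize so that $\varphi(w)=0$. Since $n\ge m/2$, there is an absolute constant $c_1>0$ such that
$$\operatorname{wd}(\partial\varphi(x))\ge c_1m\Delta/r\qquad\text{for all }x\in X\text{ with }\|x-w\|\le r\sqrt m.\tag{8}$$
Let $R=3r^2/(c_1\Delta)$. The hypothesis $\varepsilon\le c\sqrt\Delta$ ensures $R\le1$. Define
$$f_0(x)=\varphi(x)+3\sqrt m\,\big(\|x-w\|-r\sqrt m\big)_+.$$
This function is convex, $4\sqrt m$-Lipschitz, and bounded below by $-rm$.

Let $f_v$ be the supremum of the affine minorants of $f_0$ whose value at $w+Rv$ is at most $-2rm$. The constant $-2rm$ is one of them, and all have slope at most $4\sqrt m$. So $f_v$ has minimum $-2rm$, attained at $w+Rv\in[-1,1]^m$, and $f_v/4\in\mathcal F_{\rm lip}$.

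Fix $x\in X$. We have $f_v(x)=f_0(x)$ whenever
$$\Psi(v):=\min_{p\in\partial f_0(x)}\big[f_0(x)+\langle p,w+Rv-x\rangle\big]\le-2rm.$$
We show that $\mathbb E\Psi\le-3rm$ in both possible cases.

- If $\|x-w\|\le r\sqrt m$, then $\partial\varphi(x)\subseteq\partial f_0(x)$. Every subgradient $p$ satisfies $f_0(x)+\langle p,w-x\rangle\le f_0(w)=0$. By symmetry of $v$ and (8), $\mathbb E\Psi\le-R\operatorname{wd}(\partial\varphi(x))\le-3rm$.
- Otherwise, fix $p'\in\partial\varphi(x)$ and take $p=p'+3\sqrt m\,(x-w)/\|x-w\|$. Then $f_0(x)+\langle p,w-x\rangle\le\varphi(w)-3rm=-3rm$, and $\mathbb E\langle p,v\rangle=0$.

The function $\Psi$ is $4R\sqrt m$-Lipschitz. By (F2),
$$\Pr[f_v(x)\ne f_0(x)]\le\exp\Big(-\frac{\pi r^2m}{16R^2}\Big)\le\exp(-cm\Delta^2/\varepsilon^2).$$
Apply Lemma B.1 to $f_0/4$ and $f_v/4$, with $\gamma=rm/4$. The error is at least $r/8=\varepsilon$. ∎

### B.7 Proof of Theorem 4.6(ii) and Corollary 4.7

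Let $\Lambda$ be a uniform grid spanning $[-2,2]$, with spacing $\delta\le\frac14$. We first show that $O(m^2/\delta)$ queries in $\Lambda^m$ give error $O(\sqrt\delta)$.

**The estimator.** Put $L=\lceil\delta^{-1/2}\rceil\ge2$. Draw independent integers $\xi_i$ with probabilities $\pi_j\propto(L-|j|)^2$ for $|j|\le L$. The normalizing sum is at least $2L^3/3$, so $\mathbb E(L-|\xi_i|)^{-2}\le3/L^2$.

Given $x\in[-1,1]^m$, let $y$ be its nearest grid point plus $\delta\xi$. Then $\|y-x\|_\infty\le2\sqrt\delta\le1$, so $y\in\Lambda^m$. Put $s_i=-1$ if $\xi_i>0$, and $s_i=1$ otherwise. With $m+1$ grid queries, compute
$$\hat p_i=s_i\,\frac{f(y+s_i\delta e_i)-f(y)}\delta.$$
The Lipschitz bound gives $\|\hat p\|\le m$.

**Its bias.** Fix a subgradient $p(y)$ at each grid point. Condition on all coordinates of $\xi$ except $\xi_i$, and let $a_j$ be the value of $p_i(y)$ when $\xi_i=j$. By convexity, $a_j$ is nondecreasing in $j$, and $\hat p_i$ lies between $a_{\xi_i}$ and $a_{\xi_i+s_i}$.

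Put $\kappa_j=\min\{\pi_j,\pi_{j+1}\}$, so that $\kappa_{-L}=\kappa_{L-1}=0$. The pair $\{j,j+1\}$ is used with probability $\kappa_j$ if $j\ne0$, and with probability $\pi_0+\pi_1\le5\kappa_0$ if $j=0$. Moreover, $|\kappa_{j-1}-\kappa_j|\le2\pi_j/(L-|j|)$ for $|j|<L$. Summation by parts gives, under this conditioning,
$$\mathbb E|\hat p_i-p_i(y)|\le5\sum_{j=1-L}^{L-2}\kappa_j(a_{j+1}-a_j)\le10\,\mathbb E\frac{|p_i(y)|}{L-|\xi_i|}.$$
Remove the conditioning and sum over $i$. Cauchy–Schwarz and $\|p(y)\|\le\sqrt m$ give $\mathbb E\|\hat p-p(y)\|_1\le18m\sqrt\delta$. Also,
$$\langle p(y),x-x^*\rangle\ge f(x)-f^*-2\sqrt m\,\|x-y\|.\tag{9}$$
Since $\|x-x^*\|_\infty\le2$, condition (1) holds with $\varepsilon=40\sqrt\delta$. Apply Lemma B.2 with $J=\lceil m/\delta\rceil$, and round $\bar x$ to the nearest grid point. The error is $O(\sqrt\delta)$.

With a subgradient oracle, take $y$ to be the grid point nearest to $x$, and let $\hat p=p(y)$. Then (9) and Lemma B.2 give error $O(\delta)$ after $\lceil\delta^{-2}\rceil$ queries.

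**Conclusion.** For Theorem 4.6(ii), the space $\{0\}$ suffices if $\Delta>1/17$. Otherwise let $\Lambda$ have $\lfloor1/\Delta\rfloor$ points, so that $\delta=\Theta(\Delta)$. The set $\mathbb R^k\times\Lambda^n$ is a $(B,k)$-mapping space containing $\Lambda^m$, which proves the claim.

For Corollary 4.7, the lower bound follows from Theorem 4.6(i) and (5). For the upper bound, output the origin if $b\le4$. Otherwise use the grid $\Lambda$ with $2^b$ points, for which $\Lambda^m\subseteq X_b(d)$. ∎
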